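\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,tcolorbox}
\usepackage[hidelinks]{hyperref}
\renewcommand{\paragraph}[1]{\vspace{.05in}\noindent\textbf{#1.~~}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Low}{\mathrm{Low}}
\newcommand{\High}{\mathrm{High}}
\newcommand{\stmt}[1]{\par\vspace{.4em}\noindent\textsc{Statement (#1):} }

\title{The Minimum Width of Interval Universal Approximators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{interval universal approximation} (IUA) theorem provides, for every continuous function, a neural network whose interval bounds are almost as tight as the true range of the function on every input box. The known constructions become wider as the error shrinks. We ask how narrow such a network can be when its depth is unrestricted, and we answer up to an additive constant.

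Our main result is a lower bound: with $m$ inputs and $d$ outputs, IUA requires width at least $m+d-4$. The bound holds for \emph{arbitrary} activation functions, even if every neuron has its own. Pointwise approximation behaves differently. It is possible at width $\max(m+1,d)$ with suitable activations, and at width $d$ with ELU activations whenever $d>2m$. Interval analysis can therefore almost double the width that is needed.

We complement this with a construction of width $m+d$ for sigmoid, tanh, softplus, ELU and smooth ReLU, and of width $m+d+1$ for ReLU and softsign. For the first five activations and a single output, the minimum width is exactly $m+1$, the same as for pointwise approximation.
\end{abstract}

\section{Introduction}

\paragraph{Approximation with proofs}
Interval analysis bounds the outputs of a neural network on a box of inputs by propagating one interval per neuron. It is cheap enough to be used during training \citep{gowal}, but it forgets all relations between neurons. \citet{baader} showed that this loss does not limit what ReLU networks can approximate. Every continuous function has a network whose interval bounds are arbitrarily close to the range of the function, on all boxes at once. \citet{wang} named this property \emph{interval universal approximation} (IUA) and proved it for all \emph{squashable} activation functions. Both constructions contain one indicator network for each box of a fine grid, so their width grows without bound as the error tends to zero.

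\paragraph{Narrow networks}
For pointwise approximation, depth can replace width. Consider functions from $[0,1]^m$ to $\R^d$. The direct construction reserves $m$ neurons of each layer for the input and $d$ neurons for the output, and so has width about $m+d$ \citep{hanin,kidger}. Later work showed that this is wasteful, because the input can be packed into fewer neurons or deformed gradually into the output. Width $\max(m+1,d)$ suffices with ReLU and step activations together \citep{park}. Width $\max(2m+1,d)$ suffices with leaky ReLU \citep{hwang} or ELU \citep{yang}. This leads to our question:

\begin{tcolorbox}
How narrow can an interval universal approximator be? In particular, can the input and the output share neurons, as they do in pointwise approximation?
\end{tcolorbox}

\paragraph{The minimum width theorem}
We show that at most four neurons can be saved. There is a continuous function for which every sufficiently precise network has a layer of at least $m+d-4$ neurons. The statement allows any depth, any weights and any activation functions. It is therefore a limit of the interval domain itself.

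The proof follows pairs of boxes that the analysis has to tell apart. In every layer, some neuron must assign disjoint intervals to the two boxes of a pair, and we color the pair by such a neuron. Pairs that cross each other get different colors. At the input the pairs are colored by input coordinates, and at the output they are colored by output coordinates. We design a family of pairs for which no network can pass from the first coloring to the second unless it holds almost both sets of colors at once.

\paragraph{Contributions}
\begin{enumerate}
\item We prove that IUA requires width $m+d-4$ for arbitrary activations. To our knowledge, the only lower bounds in the literature are those inherited from pointwise approximation. The results above show that those cannot reach $m+d-O(1)$. (Sections~\ref{sec:main} and~\ref{sec:lower})
\item We prove that width $m+d$ suffices for most smooth activations in use, and that width $m+d+1$ suffices for all the activations listed by \citet{wang}. For one output, the first bound is optimal. (Sections~\ref{sec:main} and~\ref{sec:upper})
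\item We show that provably robust classifiers escape the lower bound. Width $m+1$ (or $m+2$ for ReLU and softsign) suffices for any number of classes. (Section~\ref{sec:robust})
\end{enumerate}

\section{Narrow Networks and Their Interval Semantics}

In this section, we fix the network model and record the basic properties of its abstract interpretation. We write $[n]=\{1,\dots,n\}$.

\paragraph{Neural networks}
A network $N:\R^m\to\R^d$ is a composition
\[
N=A_L\circ t_{L-1}\circ A_{L-1}\circ\dots\circ t_1\circ A_1,\qquad L\ge 2,
\]
where each $A_\ell$ is affine and each $t_\ell$ applies an activation function to every coordinate. An activation function is any map $\R\to\R$ that is bounded on bounded sets. Different neurons may use different activations. If all of them use $t$, we call $N$ a \emph{$t$-network}. The \emph{width} of $N$ is the size of its largest hidden layer.

The input is a \emph{stage} of the network, and so is the result of each map $A_\ell$ and each map $t_\ell$. We call the coordinates of a stage its \emph{registers}.

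\paragraph{Interval abstraction}
A \emph{box} is a product of closed intervals, which may be single points. Given a box $B\subseteq[0,1]^m$, the analysis assigns a closed interval $I_j(B)$ to each register $j$. The input registers receive the sides of $B$. An affine map produces the intervals
\begin{equation}\label{eq:affine}
I'_i(B)=b_i+\sum_j A_{ij}\,I_j(B),
\end{equation}
evaluated in interval arithmetic. An activation $t$ maps an interval $I$ to $[\inf t(I),\sup t(I)]$. We write $N^\#_i(B)$ for the interval of the $i$th output. The analysis is \emph{sound}: $I_j(B)$ contains the value of register $j$ at every point of $B$. It is also \emph{monotone}: $B\subseteq B'$ implies $I_j(B)\subseteq I_j(B')$.

\begin{definition}[$\delta$-interval approximation, \citealp{wang}]\label{def:approx}
A network $N$ \emph{$\delta$-interval approximates} a continuous $f:[0,1]^m\to\R^d$ if, for every box $B\subseteq[0,1]^m$ and every $i\in[d]$,
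\[
[l+\delta,u-\delta]\subseteq N_i^\#(B)\subseteq[l-\delta,u+\delta],
\qquad\text{where } l=\min f_i(B),\ u=\max f_i(B).
\]
\end{definition}

It suffices to check the second inclusion. Applied to single points, it gives $|N_i-f_i|\le\delta$, and the first inclusion then follows by soundness.

\paragraph{Separation}
Register $j$ \emph{separates} the boxes $B$ and $B'$ if $I_j(B)\cap I_j(B')=\emptyset$. By soundness, no register separates two boxes that intersect.

\begin{lemma}[Separation propagates backward]\label{lem:back}
If the output of an activation separates $B$ and $B'$, then so does its input. If an output $i$ of an affine map separates $B$ and $B'$, then so does some input $j$ with $A_{ij}\ne0$.
\end{lemma}
\begin{proof}
Otherwise, choose a point of $I_j(B)\cap I_j(B')$ for each of the inputs in question. The image of these points lies in both output intervals.
\end{proof}

\section{The Minimum Width Theorem}\label{sec:main}

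We now state our results, beginning with the lower bound.

\begin{tcolorbox}
\begin{theorem}[Lower bound]\label{thm:lower}
For all $m,d\ge1$ there are a continuous $f:[0,1]^m\to\R^d$ and a $\delta>0$ such that every network that $\delta$-interval approximates $f$ has width at least $m+d-4$, whatever its depth and its activation functions.
\end{theorem}
\end{tcolorbox}

\paragraph{Conditions on the activation}
An upper bound needs assumptions on the activation, since a narrow network has to carry information through many layers. A \emph{$t$-chain} is a composition of copies of $t$ and affine maps $\R\to\R$. Let $\Ch(t)$ be the set of functions that are limits of $t$-chains, uniformly on compact sets.

\begin{definition}\label{def:act}
Let $t$ be continuous, with a nonzero derivative at some point. We call $t$
\begin{enumerate}
\item \emph{chain-squashable} if some $t$-chain is nondecreasing and has distinct finite limits at $\pm\infty$;
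\item \emph{exponential} if $\exp\in\Ch(t)$.
\end{enumerate}
\end{definition}

\begin{example}\label{ex:act}
All seven activations listed by \citet{wang} are chain-squashable. Sigmoid, tanh and softsign are themselves such chains. For ReLU, softplus, ELU and smooth ReLU, they show that $t(1-t(-x))$ is one.

Five of the seven are exponential. For sigmoid and softplus, $e^Rt(x-R)\to e^x$ as $R\to\infty$, and tanh is a rescaled sigmoid. For ELU, $e^R(t(x-R)+1)=e^x$ when $x\le R$. Smooth ReLU equals $x-\log(ax+1)/a$ for $x\ge0$ and $0$ otherwise, so $2t(hx)/(ah^2)\to\max(x,0)^2$ as $h\downarrow0$. Iterating this map $k$ times from $1+x/2^k$ and letting $k\to\infty$ gives $e^x$.
\end{example}

Let $w(t,m,d)$ be the least $w$ such that, for all $\delta>0$, every continuous $f:[0,1]^m\to\R^d$ is $\delta$-interval approximated by a $t$-network of width at most $w$.

\begin{tcolorbox}
\begin{theorem}[Upper bound]\label{thm:upper}
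The following two statements are true:
\begin{enumerate}
\item If $t$ is exponential, then $w(t,m,d)\le m+d$.
\item If $t$ is chain-squashable, then $w(t,m,d)\le m+d+1$.
\end{enumerate}
\end{theorem}
\end{tcolorbox}

\paragraph{The cost of interval precision}
\citet{johnson} proved that width $m$ is insufficient for pointwise universal approximation whenever the activation is continuous and is a uniform limit of injective continuous functions. This covers every continuous nondecreasing activation.

\begin{corollary}
Let $t$ be sigmoid, tanh, softplus, ELU or smooth ReLU. Then $w(t,m,1)=m+1$, and $m+d-4\le w(t,m,d)\le m+d$ for all $d$.
\end{corollary}

For one output, then, interval precision costs no extra width. For many outputs, it costs almost one neuron per input. When $d>2m$, ELU networks of width $d$ are pointwise universal \citep{yang}, while IUA needs width $d+m-4$. When $d=m$, networks with ReLU and step activations are pointwise universal at width $m+1$ \citep{park}, while IUA needs width $2m-4$.

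\section{Proof of the Lower Bound}\label{sec:lower}

We first dispose of small dimensions. The outputs of a network of width $w$ lie in an affine subspace of dimension at most $w$. A function whose image contains the vertices of a $d$-simplex therefore needs $w\ge d$ for small $\delta$. If $w<m$, the network is constant on some line through the center of the cube, so it cannot approximate the distance to the center. These observations prove Theorem~\ref{thm:lower} when $\min(m,d)\le4$.

From now on, let $m,d\ge5$, and put
\[
r=m-2,\qquad W=m+d-5=r+d-3.
\]
We will construct $f$ and $\delta$, and assume for contradiction that a network of width at most $W$ $\delta$-interval approximates $f$. Since $m,d\le W$, \emph{every} stage of this network has at most $W$ registers.

\subsection{The Hard Function}

We call the first $r$ input coordinates \emph{axes}. The last two coordinates form the \emph{base plane}. Each output will copy one of the axes, and the position in the base plane will determine which one.

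\paragraph{Cells}
Fix an integer $n\ge r$ so large that
\begin{equation}\label{eq:n}
r\,n^d\,(1-1/r)^{n/2^W}<1/r .
\end{equation}
We use two alphabets. A letter $\alpha$ is a surjection $[n]\to[r]$, and a letter $\beta$ is an element of $[n]$. For $g\in[d]$, a \emph{cell of tier $g$} is a tuple
\[
v=(\alpha_1,\dots,\alpha_g;\ \beta_g,\dots,\beta_d).
\]
The \emph{axis} of $v$ is $k(v)=\alpha_g(\beta_g)\in[r]$.

Choose closed intervals $H(\alpha_1,\dots,\alpha_g)\subseteq[0,1]$ of positive length, starting from $[0,1]$ for the empty word. We require that appending the different letters to a word produces pairwise disjoint subintervals of its interval. Choose intervals $V(\beta_g,\dots,\beta_d)$ in the same way, with letters prepended instead of appended. The cell $v$ occupies the rectangle
\[
Q_v=H(\alpha_1,\dots,\alpha_g)\times V(\beta_g,\dots,\beta_d)
\]
of the base plane. Cells of low tier are wide and flat, and cells of high tier are narrow and tall. Two cells \emph{meet} if their rectangles intersect. Distinct cells of the same tier never meet. Cells of tiers $g<h$ meet exactly when they agree on $\alpha_1,\dots,\alpha_g$ and on $\beta_h,\dots,\beta_d$.

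\paragraph{The function}
For each cell $v$ of tier $g$, define
\[
f_g(x)=x_{k(v)}\qquad\text{for } x\in[0,1]^r\times Q_v .
\]
For fixed $g$, these closed sets are disjoint, so $f_g$ extends continuously to $[0,1]^m$.

\paragraph{Slices}
Let $c_0$ be the number of cells. By Ramsey's theorem, there is an integer $K$ such that every partition of the pairs from $\{0,\dots,K\}$ into $3^{2Wc_0}$ classes has a set of $W+3$ elements whose pairs all lie in one class. Put $\delta=1/(3K)$. For a \emph{level} $s\in\{0,\dots,K\}$, the $s$th \emph{slice} of $v$ is the box
\[
v[s]=\{x\in[0,1]^r: x_{k(v)}=s/K\}\times Q_v .
\]
If $v$ has tier $g$, then $f_g=s/K$ on $v[s]$, so output $g$ separates any two slices of $v$. By Lemma~\ref{lem:back}, any two slices of $v$ are separated by some register at every stage.

Suppose that $u$ and $v$ meet. If they have the same axis, then $u[s]$ intersects $v[s]$ for every $s$. If they have different axes, then every slice of $u$ intersects every slice of $v$.

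\begin{lemma}[Crossing]\label{lem:cross}
Let $u$ and $v$ be cells that meet and have different axes. Suppose that register $j$ separates $v[s]$ and $v[s']$. Then, for every level $q$, the interval $I_j(u[q])$ contains all points between $I_j(v[s])$ and $I_j(v[s'])$. In particular, $j$ separates no two slices of $u$.
\end{lemma}
\begin{proof}
By soundness, $I_j(u[q])$ intersects both $I_j(v[s])$ and $I_j(v[s'])$.
\end{proof}

\subsection{Colorings and Cuts}

\begin{definition}[Coloring]
A \emph{coloring} of a stage consists of two distinct levels $s_k,s'_k$ for each axis $k$, and of a register $c(v)$ of that stage for each cell $v$. The register $c(v)$, called the \emph{color} of $v$, must separate $v[s_{k(v)}]$ and $v[s'_{k(v)}]$.
\end{definition}

Every stage has a coloring. By Lemma~\ref{lem:cross}, two cells that meet and have the same color also have the same axis.

\paragraph{Cuts}
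For $0\le g\le d$, a \emph{cut at position $g$} is a tuple
\[
\Gamma=(\alpha_1,\dots,\alpha_g;\ \beta_{g+1},\dots,\beta_d).
\]
A cell belongs to $\Gamma$ if the two tuples agree on every letter that both of them specify. The cells of $\Gamma$ of tier at most $g$ form its \emph{left side}, and the others form its \emph{right side}. Every cell on the left meets every cell on the right.

The cells of $\Gamma$ of tier $g$ form its \emph{left line}, along which only $\beta_g$ varies. Those of tier $g+1$ form its \emph{right line}, along which only $\alpha_{g+1}$ varies. The left line exists when $g\ge1$, and the right line exists when $g<d$. Each line contains cells of all $r$ axes.

A cell $v$ of tier $g$ lies between two cuts. Deleting $\alpha_g$ gives a cut $v^-$ that has $v$ on its right line. Deleting $\beta_g$ gives a cut $v^+$ that has $v$ on its left line. The left side of $v^-$ is contained in the left side of $v^+$. The right side of $v^+$ is contained in the right side of $v^-$.

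\paragraph{Shared and private colors}
Fix a coloring. A color is \emph{shared} at $\Gamma$ if it occurs on both sides of $\Gamma$. All cells of $\Gamma$ with a given shared color have the same axis, and we then call that axis shared as well. Thus distinct shared axes use distinct shared colors, and a cell of an unshared axis has an unshared color. Let $L(\Gamma)$ be the set of colors that occur only on the left of $\Gamma$, and let $R(\Gamma)$ be the set of those that occur only on the right. Then
\begin{equation}\label{eq:count}
\#\{\text{axes shared at }\Gamma\}+|L(\Gamma)|+|R(\Gamma)|\le W .
\end{equation}

\begin{lemma}[Growth of private colors]\label{lem:grow}
For every cell $v$, the following is true:
\begin{enumerate}
\item $L(v^-)\subseteq L(v^+)$, and the inclusion is strict if $c(v)$ is not shared at $v^+$.
\item $R(v^+)\subseteq R(v^-)$, and the inclusion is strict if $c(v)$ is not shared at $v^-$.
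\end{enumerate}
\end{lemma}
\begin{proof}
From $v^-$ to $v^+$, the left side grows and the right side shrinks. This gives both inclusions. Since $v$ is on the right of $v^-$, we have $c(v)\notin L(v^-)$. Since $v$ is on the left of $v^+$, we have $c(v)\in L(v^+)$ unless $c(v)$ is shared there. The argument for $R$ is symmetric.
\end{proof}

\begin{definition}[Full cuts and split colorings]
A cut is \emph{full} if all $r$ axes are shared at it. A coloring is \emph{split} if it has no full cut.
\end{definition}

Cuts at positions $0$ and $d$ have an empty side, so they are never full. The next lemma shows that a split coloring is not even close to having a full cut.

\begin{lemma}[Stability]\label{lem:stable}
The following two statements are true:
\begin{enumerate}
\item In a split coloring, every cut $\Gamma$ at position $g$ has $|L(\Gamma)|\ge g$ and $|R(\Gamma)|\ge d-g$. Consequently, at most $r-3$ axes are shared at $\Gamma$.
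\item If one coloring of a stage is split, then all colorings of that stage are split.
\end{enumerate}
\end{lemma}
\begin{proof}
\stmt{1}
Let $g\ge1$. Some axis is unshared at $\Gamma$, and the left line has a cell $v$ with that axis. Then $v^+=\Gamma$, and Lemma~\ref{lem:grow} gives $|L(\Gamma)|\ge|L(v^-)|+1$. Induction on $g$ yields $|L(\Gamma)|\ge g$. The bound on $R(\Gamma)$ is symmetric. The last claim follows from \eqref{eq:count}, since $W-d=r-3$.

\stmt{2}
Pass from the split coloring to any other one in $r$ steps. In step $k$, replace the levels $s_k,s'_k$ and the colors of all cells of axis $k$. Each intermediate assignment is a coloring, and step $k$ does not change whether any other axis is shared at a cut. If the coloring is split before the step, then at most $r-2$ axes are shared at each cut after it. So it remains split.
\end{proof}

We may therefore call a \emph{stage} split if its colorings are split.

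\subsection{Affine Layers}

An affine map can change every register at once, so Lemma~\ref{lem:stable} does not apply to it directly. In this section, we consider an affine map as in \eqref{eq:affine}. We call its input stage \emph{old} and its output stage \emph{new}. Our goal is to show that if the new stage is split, then so is the old one.

We first show that an affine map cannot combine two shared registers into one register that does the work of both.

\begin{lemma}[No merging]\label{lem:merge}
There are colorings $c$ of the old stage and $c'$ of the new stage with the following property. Let $u$ and $v$ be cells with different axes on the left side of a cut. If $c(u)$ and $c(v)$ are both shared at that cut under $c$, then $c'(u)\ne c'(v)$.
\end{lemma}
\begin{proof}
Classify each pair of levels $s<s'$ by recording, for every cell $v$ and every register of the two stages, whether the interval of $v[s]$ lies below, lies above, or intersects the interval of $v[s']$. By the choice of $K$, there are $W+3$ levels whose pairs all have the same record. Keep only these levels, and rename them $0,\dots,W+2$ in increasing order. Now a register that separates two slices of a cell separates all of them, and it arranges their intervals in increasing or in decreasing order.

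\paragraph{The colorings}
Use the levels $0$ and $1$ for every axis. Let $c'(v)$ be any new register that separates the slices of $v$. For an old register $j$, put
\[
\gap_j(v)=\sum_{s=1}^{W}\operatorname{dist}\bigl(I_j(v[s]),\,I_j(v[s+1])\bigr).
\]
With $i=c'(v)$, let $c(v)$ be an old register $j$ that maximizes $|A_{ij}|\gap_j(v)$, and let $\mu(v)$ be the maximum. Lemma~\ref{lem:back} gives $\mu(v)>0$. Hence $c(v)$ separates the slices of $v$, and $c$ is a coloring.

Let $u$ and $v$ be as in the statement, and suppose that $c'(u)=c'(v)=i$. We will show that $\mu(u)>\mu(v)$. Exchanging $u$ and $v$ then gives a contradiction.

\paragraph{A shared register is wide on $u$}
Put $j=c(v)$. Since $j$ is shared, some cell $\bar v$ on the right side has color $j$ and the same axis as $v$. Let $D$ be the closed interval between $I_j(\bar v[0])$ and $I_j(\bar v[W+2])$. The cells $u$ and $\bar v$ meet and have different axes, so Lemma~\ref{lem:cross} gives
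\begin{equation}\label{eq:wide}
D\subseteq I_j(u[s])\qquad\text{for every level } s.
\end{equation}
The slices $v[s]$ and $\bar v[s]$ intersect, so we can choose $p_s\in I_j(v[s])\cap I_j(\bar v[s])$. Register $j$ arranges the slices of $\bar v$ in order, so $p_1,\dots,p_{W+1}$ is a monotone sequence in $D$. Therefore
\begin{equation}\label{eq:gap}
\gap_j(v)\le\sum_{s=1}^W|p_{s+1}-p_s|\le|D|,
\end{equation}
where $|D|$ is the length of $D$.

\paragraph{Comparing the two cells}
The new register $i$ separates $u[s]$ and $u[s+1]$. Subtract the upper end of the lower interval from the lower end of the higher one. The result is positive, and by \eqref{eq:affine} it is a sum of one term for each old register. The term of a register $j'$ is at most $|A_{ij'}|$ times the distance between $I_{j'}(u[s])$ and $I_{j'}(u[s+1])$. By \eqref{eq:wide}, the term of $j$ is at most $-|A_{ij}||D|$. Summing over $s=1,\dots,W$ and using \eqref{eq:gap}, we obtain
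\[
0<\sum_{j'\ne j}|A_{ij'}|\gap_{j'}(u)-W|A_{ij}||D|\le W\mu(u)-W\mu(v). \qedhere
\]
\end{proof}

To apply Lemma~\ref{lem:merge}, we need lines on which the new coloring repeats a color. Call a line \emph{mixed} if two of its cells have different axes and the same color. Given a coloring and a prefix $\alpha_1,\dots,\alpha_{g-1}$, call a letter $\alpha_g$ \emph{good} if the left line of the cut $(\alpha_1,\dots,\alpha_g;\beta_{g+1},\dots,\beta_d)$ is mixed for \emph{every} suffix $\beta_{g+1},\dots,\beta_d$.

\begin{lemma}[Good letters]\label{lem:good}
Fix a split coloring, a tier $g$ and a prefix $\alpha_1,\dots,\alpha_{g-1}$. For all $\beta\in[n]$ and $k\in[r]$, there is a good letter $\alpha_g$ with $\alpha_g(\beta)=k$.
\end{lemma}
\begin{proof}
First fix a suffix $\beta_{g+1},\dots,\beta_d$. For $b\in[n]$, consider the cut
\[
\Gamma_b=(\alpha_1,\dots,\alpha_{g-1};\ b,\beta_{g+1},\dots,\beta_d).
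\]
There are at most $2^W$ possible sets $L(\Gamma_b)$. Hence there is a set $S\subseteq[n]$, of size at least $n/2^W$, on which $L(\Gamma_b)$ is one fixed set $L$.

Suppose that $\alpha_g$ maps $S$ onto $[r]$, and let $\Gamma=(\alpha_1,\dots,\alpha_g;\beta_{g+1},\dots,\beta_d)$. For $b\in S$, let $v_b$ be the cell on the left line of $\Gamma$ with $\beta_g=b$. Then $v_b^-=\Gamma_b$ and $v_b^+=\Gamma$, so the color of $v_b$ lies in neither $L$ nor $R(\Gamma)$. These two sets are disjoint, because $L\subseteq L(\Gamma)$. By Lemma~\ref{lem:stable}, they contain at least $(g-1)+(d-g)=d-1$ colors in total. So the cells $v_b$ use at most $W-d+1=r-2$ colors. They have $r$ different axes, and therefore the line is mixed.

Now let $\alpha_g:[n]\to[r]$ be a uniformly random function. For each suffix, it fails to map the corresponding set $S$ onto $[r]$ with probability at most $r(1-1/r)^{n/2^W}$. There are at most $n^d$ suffixes. By \eqref{eq:n}, the probability that $\alpha_g$ fails for some suffix is less than $1/r$. The event $\alpha_g(\beta)=k$ has probability $1/r$, so some function in this event never fails. That function is surjective, and it is good.
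\end{proof}

\begin{lemma}[Affine step]\label{lem:affine}
If the new stage is split, then the old stage is split.
\end{lemma}
\begin{proof}
Take $c$ and $c'$ from Lemma~\ref{lem:merge}. In this proof, \emph{good} and \emph{mixed} refer to the split coloring $c'$. The terms \emph{shared} and \emph{full}, and the sets $L$ and $R$, refer to $c$.

Suppose that $c$ has a full cut. Choose one at the least possible position $g$, and let $\alpha_1,\dots,\alpha_g$ be its prefix. Call a cut at a position $h\ge g$ \emph{admissible} if it begins with this prefix and each of its letters $\alpha_{g+1},\dots,\alpha_h$ is good for the letters before it. There is no condition on the letters $\beta$. The chosen cut is admissible. Let $\Gamma$ be a full admissible cut at the greatest possible position $h$. Then $1\le g\le h\le d-1$.

\paragraph{Walking left}
Start at $\Gamma$. Repeatedly choose a cell $v$ on the left line of the current cut and move to $v^-$. The letters $\alpha$ of the current cut always form a prefix of those of $\Gamma$. At position $p$, we choose $v$ as follows.
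\begin{itemize}
\item If $p>g$, then $\alpha_p$ is good, so the left line is mixed. By Lemma~\ref{lem:merge}, it contains a cell whose color under $c$ is unshared. We choose that cell.
\item If $p=g$, we choose any cell.
\item If $p<g$, the current cut is not full, by the minimality of $g$. We choose a cell with an unshared axis.
\end{itemize}
By Lemma~\ref{lem:grow}, the set $L$ never grows along this walk, and it shrinks in all steps but at most one. Hence $|L(\Gamma)|\ge h-1$.

\paragraph{Walking right}
Start again at $\Gamma$. Repeatedly choose a cell $v$ on the right line whose new letter $\alpha$ is good, and move to $v^+$. In the first step, choose any such cell. Every later cut is admissible and has position greater than $h$, so it is not full. There, Lemma~\ref{lem:good} lets us choose $v$ with an unshared axis. Lemma~\ref{lem:grow} gives $|R(\Gamma)|\ge d-h-1$.

All $r$ axes are shared at $\Gamma$. So \eqref{eq:count} gives
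\[
W\ge r+(h-1)+(d-h-1)=r+d-2=W+1,
\]
which is a contradiction.
\end{proof}

\subsection{Completing the Proof}

At the output stage, color every cell by its tier. No color is shared at any cut, so this stage is split.

We now move backward through the network. By Lemma~\ref{lem:back}, a coloring of the stage after an activation layer is also a coloring of the stage before it. So if the later stage is split, the earlier one is split too. Lemma~\ref{lem:affine} gives the same implication for affine layers. It follows that the input stage is split.

At the input stage, however, we can color every cell by its axis. Both lines of a cut at position $1$ contain all axes, so such a cut is full. This contradiction proves Theorem~\ref{thm:lower}. \qed

\section{Proof of the Upper Bound}\label{sec:upper}

We keep one register for each input and one for each output, and we use the slicing of $f$ into levels introduced by \citet{baader}. The difficulty is that no register is left for computing the indicator of a box. We will test each side of a box by rescaling an input register in place. We protect the contents of the output register by first making its existing gaps very large.

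\subsection{Register Programs}

A \emph{program} with $w$ registers starts from $(x_1,\dots,x_m,0,\dots,0)$. Each instruction overwrites one register, either with an affine combination of the registers or with $\varphi$ applied to its own value, where $\varphi\in\Ch(t)$. At the end, $d$ designated registers hold the output. Programs are interpreted over intervals in the same way as networks.

On boxes in $[0,1]^m$, all the intervals of a program lie in one compact set, and each instruction acts continuously on interval endpoints. So replacing the instructions by sufficiently close approximations changes the output intervals arbitrarily little, uniformly over boxes. We use this fact without further comment.

\begin{lemma}[Compilation]\label{lem:compile}
Let $t$ be continuous, with $t'(x_0)\ne0$ for some $x_0$. The output intervals of a program with $w$ registers can be approximated arbitrarily well, uniformly over boxes, by a $t$-network of width $w$.
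\end{lemma}
\begin{proof}
As $h\to0$, the one-neuron chain
\[
\iota_h(x)=\frac{t(x_0+hx)-t(x_0)}{h\,t'(x_0)}
\]
tends to the identity, uniformly on compact sets. Implement an affine instruction by its affine map, followed by one layer of $\iota_h$ on every register. Implement $\varphi$ by a nearby $t$-chain, while the other registers pass through equally many layers of $\iota_h$. The interval semantics of a chain is its exact image, so these replacements are close in the interval semantics as well.

Between two activation layers, there is at most one affine map that is not diagonal. Multiplying it by the adjacent diagonal maps does not change the interval semantics.
\end{proof}

\begin{lemma}[Monotone functions]\label{lem:stair}
Let $t$ be exponential or chain-squashable, and let $\psi$ be continuous and nondecreasing. With one scratch register, a program can replace the interval $[l,u]\subseteq[-R,R]$ of a register by an arbitrarily good approximation of $[\psi(l),\psi(u)]$, uniformly in $l$ and $u$.
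\end{lemma}
\begin{proof}
We can compute in place a continuous nondecreasing function $\sigma$ with limits $0$ and $1$. It is $\exp(-\exp(-y))$ in the exponential case, and a rescaled chain in the chain-squashable case.

Fix $\varepsilon>0$ and $C>0$. Choose points $-R=e_0<\dots<e_J=R$ such that every increment $\Delta_q=\psi(e_q)-\psi(e_{q-1})$ is at most $\varepsilon$. For $q=1,\dots,J$, use the scratch register to execute
\[
Y\leftarrow Y+C\Delta_q\,\sigma\bigl(M_q(Y-\theta_q)\bigr),\qquad M_q>0.
\]
Both summands are nondecreasing in $Y$, so interval arithmetic maps endpoints to endpoints.

Before step $q$, the register is a strictly increasing function of its initial value $y$. We can therefore choose $\theta_q$ and $M_q$ so that the value of $\sigma$ is at most $\varepsilon$ for $y\le e_{q-1}$, and at least $1-\varepsilon$ for $y\ge e_q$. At the end, $\psi(-R)+Y/C$ differs from $\psi(y)$ by at most $\varepsilon+\varepsilon\sum_q\Delta_q+R/C$. This is small when $\varepsilon$ is small and $C$ is large.
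\end{proof}

\subsection{The Construction}

Suppose first that $t$ is exponential. We use registers $X_1,\dots,X_m$ and $Y_1,\dots,Y_d$. Until the final step, each $X_k$ holds a continuous, strictly monotone function of $x_k$, defined on all of $\R$, and its interval is exact. We treat the outputs one after another. Write $f$ for the current output and $Y$ for its register. After adding a constant, we may assume that $f\ge0$.

\paragraph{Slicing $f$}
Let $\tau=\delta/3$. Choose a grid on $[0,1]^m$ with spacing $h$ so small that $f$ varies by at most $\tau$ between points at $\ell_\infty$-distance at most $h$. Choose $Q$ with $Q\tau\ge\max f$. For $q\in[Q]$, define two finite families of boxes with vertices on the grid:
\[
\Low_q=\{G:\max f(G)\le q\tau\},\qquad \High_q=\{G:\min f(G)>q\tau\}.
\]
For families of boxes, write $\mathcal A\prec\mathcal B$ if the interval of $Y$ on every box of $\mathcal A$ lies strictly below its interval on every box of $\mathcal B$.

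\begin{lemma}[Ordering the slices]\label{lem:order}
There is a program on the registers $X_1,\dots,X_m,Y$ after which $\Low_q\prec\High_q$ for all $q\in[Q]$.
\end{lemma}
\begin{proof}
We process $q=1,\dots,Q$ in order, and we add the boxes of $\Low_q$ one at a time. Assume that
\begin{equation}\label{eq:inv}
\Low_p\prec\High_p\ \text{ for all } p<q,\qquad \mathcal D\prec\High_q,
\end{equation}
where $\mathcal D\subseteq\Low_q$. We show how to add a box $G\in\Low_q$ to $\mathcal D$. We may assume that $\High_q$ is nonempty.

\paragraph{Testing the sides of $G$}
Let $[l_k,u_k]$ be the $k$th side of $G$. For suitable constants $\lambda$ and $\theta$, the update $X_k\leftarrow\exp(\lambda(X_k-\theta))$ makes $X_k$ at most $1/(2m)$ where $x_k\le u_k$, and at least $3$ where $x_k\ge u_k+h$. Follow this update by $Y\leftarrow Y+X_k$. Then do the same for the lower end $l_k$. Each update keeps $X_k$ strictly monotone in $x_k$.

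Call this sequence of $2m$ updates and additions the \emph{test} of $G$. On every box, the test raises each endpoint of $Y$ by an amount in $[0,\Lambda]$, where the constant $\Lambda$ does not depend on the contents of $Y$. On $G$, the amount is at most $1$. A box of $\High_q$ is disjoint from $G$, so it lies at distance at least $h$ from $G$ in some coordinate. On such a box, the amount is at least $3$.

\paragraph{Protecting the earlier work}
Let $\rho$ be the least lower endpoint of $Y$ over $\High_q$. Before running the test, execute
\[
Y\leftarrow-\exp(-M(Y-\rho)),\qquad M>0.
\]
Consider a relation in \eqref{eq:inv} between two nonempty families. Let $a$ be the greatest upper endpoint on the first family, and let $b$ be the least lower endpoint on the second. Since $\High_q\subseteq\High_p$ for $p<q$, we have $a<b\le\rho$. After the update, the distance between these two endpoints is
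\[
e^{M(\rho-a)}-e^{M(\rho-b)}\ge e^{M(b-a)}-1 .
\]
Choose $M$ so large that all these distances exceed $\Lambda$. The test then preserves \eqref{eq:inv}.

After the update, $Y$ is negative on every box, and it is at least $-1$ on $\High_q$. After the test, it is therefore below $1$ on $G$ and at least $2$ on $\High_q$. Hence $\mathcal D\cup\{G\}\prec\High_q$.
\end{proof}

\paragraph{Reading the result}
Run Lemma~\ref{lem:order} for all $d$ outputs. After this, $X_1$ is free to serve as a scratch register.

Fix an output again. For each $q$, choose a continuous nondecreasing $\psi_q:\R\to[0,1]$ that is $0$ on the intervals of $Y$ over $\Low_q$ and $1$ on those over $\High_q$. Put $\psi=\tau\sum_q\psi_q$. Let $G$ be a grid box with $f(G)=[l,u]$. On the interval of $Y$ over $G$, we have $\psi_q=1$ when $q\tau<l$, and $\psi_q=0$ when $q\tau\ge u$. So $\psi$ maps this interval into $[l-\tau,u]$.

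Now let $B$ be an arbitrary box. On the smallest grid box containing $B$, the range of $f$ extends at most $\tau$ beyond $f(B)$. Since the analysis is monotone, $\psi$ maps the interval of $Y$ over $B$ into
\[
[\min f(B)-2\tau,\ \max f(B)+\tau].
\]
Apply $\psi$ by Lemma~\ref{lem:stair}, and compile the program by Lemma~\ref{lem:compile}, with total error at most $\tau$. The resulting network has width $m+d$ and satisfies Definition~\ref{def:approx}. This proves Statement~(1) of Theorem~\ref{thm:upper}.

If $t$ is chain-squashable, add one register and use it to implement every application of $\exp$ by Lemma~\ref{lem:stair}. This proves Statement~(2). \qed

\section{Provably Robust Narrow Networks}\label{sec:robust}

Theorem~\ref{thm:lower} asks for precise bounds on all $d$ outputs. A classifier only needs to prove which output is the largest, and this takes much less width.

Let $\mathcal M\subseteq[0,1]^m$ be a finite set of points with labels in $[d]$. Let $B_x$ be the $\ell_\infty$-ball of radius $\epsilon$ around $x$, intersected with the cube. A network with $d$ outputs is \emph{$\epsilon$-provably robust} on $\mathcal M$ if, for every $x\in\mathcal M$ with label $c$, the interval $N^\#_c(B_x)$ lies strictly above $N^\#_k(B_x)$ for all $k\ne c$.

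\begin{theorem}[Existence of narrow robust networks]
Suppose that balls $B_x$ with different labels are disjoint. If $t$ is exponential, then some $t$-network of width $m+1$ is $\epsilon$-provably robust on $\mathcal M$. If $t$ is chain-squashable, then width $m+2$ suffices.
\end{theorem}
\begin{proof}
Choose a continuous scalar function that equals the label of $x$ on each $B_x$. By Theorem~\ref{thm:upper}, it is $\delta$-interval approximated, with $\delta=1/(5d)$, by a network $N_0$ of the stated width. Define the outputs $N_k=kN_0-k^2/2$ for $k\in[d]$. This changes only the last affine map.

On a ball with label $c$, the lower endpoint of $N_c$ is at least $c^2/2-d\delta$. For $k\ne c$, the upper endpoint of $N_k$ is at most $c^2/2-(c-k)^2/2+d\delta$. The claim follows because $2d\delta<1/2$.
\end{proof}

\section{Related Work}

\paragraph{Interval universal approximation}
The IUA theorem is due to \citet{baader} for ReLU and to \citet{wang} for squashable activations. \citet{float} proved a floating-point version. \citet{mirman} showed that interval analysis cannot in general be made exact, and that one hidden layer of ReLUs is insufficient. \citet{relax} studied exactness for stronger relaxations. \citet{mao} found that width improves the tightness of interval bounds in certified training. None of these works gives a minimum width for IUA.

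\paragraph{Minimum width}
For pointwise approximation, \citet{hanin} proved that the minimum width of ReLU networks lies between $m+1$ and $m+d$. \citet{johnson} and \citet{kidger} obtained lower and upper bounds, respectively, for general activations. Our register programs follow the constructions of \citet{hanin} and \citet{kidger}. The sharper upper bounds of \citet{park}, \citet{hwang} and \citet{yang} were stated in the introduction. The bound $\max(m,d)$ for arbitrary activations, which we used in small dimensions, appears in \citet{cai}. Theorem~\ref{thm:lower} shows that these sharper upper bounds have no interval counterpart.

\paragraph{Combinatorial ideas}
Lemma~\ref{lem:cross} is the fact that interval graphs have no induced four-cycle, which underlies the lower bounds on boxicity of \citet{roberts}. Tracing a separation from the output back to the input is in the spirit of \citet{kw}. Lemma~\ref{lem:stable} is an obstruction to graph recoloring, in the sense of \citet{cereceda}. Our arrangement of rectangles resembles the one by which \citet{patrascu} encodes butterfly graphs.

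\section{Conclusion}

We have determined the minimum width of interval universal approximators up to an additive constant. It is at least $m+d-4$ for all activations, and at most $m+d$ or $m+d+1$ for the usual ones. Thus, up to four neurons, interval analysis forces a network to have separate room for its input and its output, which pointwise approximation does not need.

We have not determined the additive constant when $d\ge2$, nor for ReLU and softsign when $d=1$. Our hard function also requires a very small error $\delta$, because of the use of Ramsey's theorem. It would be interesting to know at what precision the extra width first becomes necessary.

\end{document}
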